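\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Online Convex Optimization Against Adversaries with Memory:\\ Near-Optimal Policy Regret at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When losses depend on the last $m$ decisions in a bounded but otherwise arbitrary way, $\sqrt T$ policy regret requires randomization. Anava, Hazan and Mannor attain this rate in expectation. We determine how reliably it can be attained. For losses that are convex and Lipschitz along constant sequences in dimension $n$, our algorithm has policy regret $\tilde O\big(n^{1/4}\sqrt{mT}+m\log(1/\delta)\big)$ with probability $1-\delta$. For fixed $n$ and $m$, the $\sqrt T$ rate therefore holds, up to logarithms, except with probability $e^{-\sqrt T}$. This is impossible in the experts setting. The same holds for ordinary regret under a hard cap of $\tilde O(\sqrt T)$ switches. We complement the algorithm with lower bounds that determine the minimax policy regret at every confidence level up to logarithmic factors, and up to constant factors when $\log(1/\delta)$ lies between $T^{1/2+\varepsilon}$ and $T^{2/3-\varepsilon}$.
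\end{abstract}

\section{Introduction}
In \emph{Online Convex Optimization} (OCO), a player repeatedly commits to a point of a convex set and is then charged by a convex function. Anava, Hazan and Mannor \cite{AHM} let the charge depend on the $m$ preceding decisions as well, and gave two algorithms with $\tilde O(\sqrt T)$ \emph{policy regret}. The first is deterministic and needs the loss to be Lipschitz in the whole history; tight bounds for that case appear in \cite{KDK}. The second (Theorem 4.1 of \cite{AHM}) tolerates any bounded dependence on the history, because it seldom changes its decision. It has since been refined under the name of lazy OCO \cite{SK,AKST23,AKST24} and extended to moving comparators \cite{MI}.

The low-switch regret guarantees in these works hold in expectation. Randomness cannot be dispensed with, since deterministic players are limited to the rate $T^{2/3}$ \cite{CYLK}. A player who lives through a single run should therefore ask how often that run goes wrong. The closest answer we know is due to Altschuler and Talwar \cite{AT}, who obtain high-probability bounds for experts with few switches, at the price of a factor $\sqrt{\log(1/\delta)}$.

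For experts, regret of order $\sqrt{T\log(1/\delta)}$ is unavoidable. If a fair coin decides in each round which of two experts is charged, the regret is at least a centered binomial variable. We show that convexity removes this obstacle, even for a player who rarely moves. The confidence level enters through an additive term of order roughly $m\log(1/\delta)$, and multiplies $\sqrt T$ only by $\log\log(1/\delta)$.

\subsection{Summary of Results}
\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
Source & Guarantee & Policy regret\\\hline
\cite{AHM}, best tuning & expectation & $\sqrt{nT\log T}$\\
\cite{AKST24} & expectation & $n^{1/4}\sqrt{T\log T}$\\
\cite{AT}, run on a net & probability $1-\delta$ & $\sqrt{nTL\log T}$\\
Batching \cite{ADT,CYLK} & deterministic & $T^{2/3}$\\\hline
Our upper bound & probability $1-\delta$ & $\chi\, n^{1/4}\sqrt{T\log T}+\chi^2L$\\
Our lower bound & probability $1-\delta$ & $\min\{n^{1/4}\sqrt T+L/\log L,\ T^{2/3}\}$\\\hline
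\end{tabular}
\caption{Orders of the bounds for $m=1$, when the Lipschitz constant times the diameter is $1$. Here $L=\log(1/\delta)$ and $1\le\chi\le\log(e+L)$.}
\end{table}

For constant $\delta$ our bound has the order of the best published bound in expectation, and it implies that bound. It keeps this order for $\delta$ as small as $T^{-n}$. At $\delta=e^{-\sqrt T}$, with $n$ fixed, it is $\tilde O(\sqrt T)$, where the earlier results give $T^{2/3}$. The Lipschitz assumption can be dropped altogether if $n^{1/4}$ is replaced by $\sqrt n$. We also strengthen Theorem 4.1 of \cite{AHM} in its original memoryless form: the bound on the switches holds surely, and the bound on the regret holds with overwhelming probability.

The lower bounds show that both terms are needed. Moreover, for fixed $n,m$ and $T^{1/2+\varepsilon}\le r\le T^{2/3-\varepsilon}$, the smallest achievable probability that the policy regret exceeds $r$ is $e^{-\Theta(r)}$. Outside this range a logarithmic gap remains. Our algorithm evaluates integrals against log-concave measures; we treat these as exact and do not analyze running time.

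\section{Preliminaries and Model}
Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line, and $\tilde O$ hides powers of $\log T$.

\subsection{The Standard OCO Framework}
The decision set $\K\subset\mathbb R^n$ is a convex body of diameter $D$ containing the origin. An oblivious adversary fixes convex, $G$-Lipschitz functions $g_1,\dots,g_T:\K\to[0,1]$, where $G=\infty$ is allowed. The player sees $g_t$ after choosing $x_t$. Her regret and number of switches are
\[
R_T=\sum_{t=1}^Tg_t(x_t)-\inf_{x\in\K}\sum_{t=1}^Tg_t(x),\qquad S=\sum_{t=1}^{T-1}\one\{x_{t+1}\ne x_t\}.
\]
For a failure probability $\delta$ we write throughout
\[
L=\log\frac1\delta,\quad \ell=\log(eT),\quad H=n\ell,\quad b=\min\Big\{1,\frac{GD}{\sqrt n}\Big\},\quad \chi=\log\Big(e+\frac LH\Big).
\]

\subsection{The Framework of OCO with Memory}
Now the adversary fixes $f_t:\K^{m+1}\to[0,1]$, with $m\ge1$. We assume only that $\tilde f_t(x)=f_t(x,\dots,x)$ is convex and $G$-Lipschitz. No continuity is required away from the diagonal. The function $f_t$ is revealed after round $t$. With $x_t=x_1$ for $t\le0$, the policy regret \cite{ADT} is
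\[
R_{T,m}=\sum_{t=1}^Tf_t(x_{t-m},\dots,x_t)-\inf_{x\in\K}\sum_{t=1}^T\tilde f_t(x).
\]
A switch affects at most $m$ rounds. Hence, as in \cite{AHM}, running a memoryless algorithm on $g_t=\tilde f_t$ gives, on every run,
\begin{equation}\label{eq:red}
R_{T,m}\le R_T+mS .
\end{equation}

\section{Policy Regret with High Probability}\label{sec:up}
The algorithms of \cite{AHM,AKST24} follow \cite{GVW} in holding a \emph{sample} of an exponential-weights distribution for a long time. One unlucky sample is then expensive. Playing the \emph{mean}, as in \cite{HAK}, carries no risk but requires a switch in every round. We play the mean of a randomly tilted distribution, and change the tilt rarely. This section gives the algorithm and its guarantees, and Appendix \ref{app:up} gives the proofs.

The parameters are $\gamma\in(0,1]$ and integers $J,k\ge1$. Put $q=1+\gamma$, $N=4^Jk$ and, for $0\le j\le J$,
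\[
k_j=4^jk,\qquad r_j=(4q)^{j/2}k,\qquad p_j=4^{j-J},\qquad \kappa_j=2q^{J-j},\qquad \alpha=\frac{\gamma}{3N\kappa_0}.
\]
Time is cut into epochs of $N$ rounds. During an epoch a probability measure $\mu$ on $\K$ is fixed, and functions $v_1,\dots,v_N$ with $|v_t|\le1$ arrive, one after each round. Norms and inner products of functions are taken in $L^2(\mu)$. We write $\mu(g)=\int g\,d\mu$ and $v(I)=\sum_{t\in I}v_t$.

The epoch is divided online into nested \emph{blocks}:
\begin{itemize}
\item A block of level $0$ consists of $k$ consecutive rounds.
\item For $1\le j<J$, a block $I$ of level $j$ absorbs consecutive blocks of level $j-1$. It closes as soon as one of them ends with $|I|\ge k_j$ or $\|v(I)\|\ge r_j$, or when the epoch ends.
\item The only block of level $J$ is the epoch itself.
\end{itemize}
Blocks of different levels are regarded as different. For a block $I$ of level below $J$, let $w_I$ be the sum of $v_t$ over the rounds of its parent that precede $I$. This sum is known when $I$ begins.

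\begin{algorithm}[H]
\caption{Lazy Tilting (one epoch)}\label{alg:tilt}
\begin{algorithmic}[1]
\FOR{$t=1$ to $N$}
\STATE Let $I_j$ be the block of level $j$ containing $t$, and let $i\in\{1,\dots,k\}$ be the position of $t$ in $I_0$.
\STATE For each $1\le j\le J$ such that $I_{j-1}$ begins at $t$, draw $\xi_{I_{j-1}}\sim\mathrm{Bernoulli}(p_j)$.
\STATE If $i=1$, draw $\iota$ uniformly from $\{1,\dots,N\}$.
\STATE Output $\displaystyle\phi_t=\alpha\sum_{j=1}^J\frac{\kappa_j\xi_{I_{j-1}}}{p_j}\,w_{I_{j-1}}+\one\{\iota<i\}\,\alpha\kappa_0N\Big(1+\frac\iota k\Big)v_{t-i+\iota}$, and receive $v_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Lazily Tilted Means}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $\gamma,J,k$. Set $\beta=\alpha/b$, and let $\pi$ have density proportional to $e^{-4H\|x\|^2/D^2}$ on $\K$.
\FOR{each epoch}
\STATE Let $d\mu\propto e^{-\beta F}d\pi$, where $F$ is the sum of the losses of all earlier epochs. Restart Algorithm \ref{alg:tilt}.
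\FOR{each round $t$ of the epoch}
\STATE Get $\phi_t$ from Algorithm \ref{alg:tilt}, play $x_t=\int x\,(1-\phi_t(x))\,d\mu(x)$, and observe $g_t$.
\STATE If $b=1$, let $\bar g_t=g_t$. Otherwise let $\bar g_t$ be $g_t$ clipped to $[\mu(g_t)-b/2,\ \mu(g_t)+b/2]$.
\STATE Pass $v_t=(\bar g_t-\mu(\bar g_t))/b$ to Algorithm \ref{alg:tilt}.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

To see the idea, suppose first that all weights $\kappa_j$ were $2$ and the factor $1+\iota/k$ were absent. Then $\phi_t$ would be an unbiased estimate of $2\alpha\sum_{s<t}v_s$, a linearized exponential-weights update. The estimate is of multilevel Monte Carlo type \cite{RG}: fine levels change often but are seldom included. We deliberately overweight each level by a factor $q$ relative to the next coarser one. The player thereby bets that recent trends continue. She profits exactly when the block sums are large, which is also when the estimate is noisy and switches are frequent, and the profit pays for both. Earning the difference between quadratic variations at two scales is a familiar device in pathwise trading \cite{Vovk}. The quadratic term in $\pi$, and the concentration it provides, are taken from \cite{GLL,AKST24}.

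\begin{theorem}\label{thm:main}
Let $\{g_t\}_{t=1}^T$ be convex and $G$-Lipschitz from $\K$ to $[0,1]$. Fix $c\ge b$, $\delta\in(0,1)$ and $\gamma\in(0,1]$. Let $J$ be the least positive integer with $(4q)^J\ge\gamma L/H$, and let
\[
k=\Big\lceil\max\Big\{\frac{192\,c}{b\gamma^2},\ 4^{-J}\sqrt{\frac{cT}{bH}}\Big\}\Big\rceil .
\]
Then Algorithm \ref{alg:main} satisfies $\Pr(R_T+cS>y\Lambda)\le\delta^y$ for every $y\ge1$, where
\[
\Lambda=C\left[\frac1\gamma\Big(1+\frac LH\Big)^{\gamma}\sqrt{bcTH}+\frac{cL}{\gamma^2}+\frac{cH}{\gamma^3}\right].
\]
The same holds if the game is stopped after any fixed number of rounds below $T$. For $\gamma=1/\chi$ we have $\Lambda\le C\big[\chi\sqrt{bcTH}+\chi^2c(H+L)\big]$.
\end{theorem}

Taking $\delta=1/e$ and $\gamma=1$ and integrating over $y$ gives $\E[R_T+cS]\le C(\sqrt{bcTH}+cH)$. For losses with memory we obtain the following.

\begin{corollary}\label{cor:mem}
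Apply Algorithm \ref{alg:main} to $\{\tilde f_t\}$. When tuned for $\delta$, it guarantees with probability at least $1-\delta$ that
\[
R_{T,m}\le C\Big[\chi\sqrt{\min\{n,GD\sqrt n\}\,mT\ell}+\chi^2m\,(n\ell+L)\Big].
\]
There is also a single tuning which, for every $\delta$, guarantees with probability at least $1-\delta$ that
\[
R_{T,m}\le C\Big[\sqrt{\min\{n,GD\sqrt n\}\,mT\ell^3}+mn\ell^4+m\ell^2L\Big].
\]
\end{corollary}

Algorithm \ref{alg:main} may switch often on sequences where its regret is very negative. Restarting it with growing values of $c$ separates the two guarantees.

\begin{corollary}\label{cor:cap}
For every $c\ge b$ and $\delta\in(0,1)$ there is an algorithm such that
\begin{align*}
S&\le C\big[\chi\sqrt{bTH/c}+\chi^2\ell\,(H+L)\big]&&\text{on every run},\\
R_T&\le C\big[\chi\sqrt{bcTH}+\chi^2c\,(H+L)\big]&&\text{with probability at least }1-\delta .
\end{align*}
\end{corollary}

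\section{Minimax Policy Regret at a Given Confidence}\label{sec:low}
Let $\K$ be the Euclidean unit ball and let $G=1/2$, so that $GD=1$. Define $R^*(\delta)$ as the infimum of all $r$ for which some algorithm has $\Pr(R_{T,m}>r)\le\delta$ on every admissible loss sequence. The next theorem is proved in Appendix \ref{app:low}.

\begin{theorem}\label{thm:low}
Let $1\le m\le T$ and $0<\delta<1/32$.
\begin{enumerate}
\item[(i)] For every $n$,
\begin{align*}
R^*(\delta)&\ge C^{-1}\min\big\{n^{1/4}\sqrt{mT}+mL/\log L,\ m^{1/3}T^{2/3}\big\},\\
R^*(\delta)&\le C\min\big\{\chi\,n^{1/4}\sqrt{mT\ell}+\chi^2mL,\ m^{1/3}T^{2/3}\big\}.
\end{align*}
\item[(ii)] If $0<\varepsilon\le1/2$ and $(\sqrt n\,\ell\,T/m)^{1/2+\varepsilon}\le L\le(T/m)^{2/3-\varepsilon}$, then
\[
R^*(\delta)=\Theta\big(m\log(1/\delta)\big),
\]
with constants depending only on $\varepsilon$.
\end{enumerate}
\end{theorem}

Behind the lower bounds is the observation that an oblivious adversary imitates an adaptive one with small probability. Guessing the time of each switch gives the term $mL/\log L$. To remove the logarithm we use losses that fluctuate at all time scales. Whatever position the player holds, she then loses a fixed amount with constant probability.

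\section{Application to Partially Informed Adversaries}
Obliviousness is a strong assumption. In trading, for instance, some information about the player's positions reaches the market. A bound in expectation gives no direct protection against such leaks, whereas an exponentially small failure probability does.

\begin{corollary}
Suppose that the adversary, in choosing the losses, may ask $Q$ adaptive yes/no questions about the player's decisions or random seed. Then Corollaries \ref{cor:mem} and \ref{cor:cap} hold for the realized losses, with $L$ replaced by $L+Q\log2$.
\end{corollary}
\begin{proof}
Condition on the adversary's own coins. The realized sequence is one of at most $2^Q$ fixed sequences. Apply the guarantee to each with failure probability $\delta2^{-Q}$.
\end{proof}

For fixed $n$ and $m$, policy regret $\tilde O(\sqrt T)$ thus survives the disclosure of $\sqrt T$ bits of the adversary's choice.

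\appendix
\section{Complete Analysis for Section \ref{sec:up}}\label{app:up}
We first reduce the regret to a quadratic game played in each epoch. We then bound an exponential moment of that game, and finally prove the theorem and its corollaries. The measures $\mu$, the functions $v_t$ and all blocks depend only on the losses, so they are not random.

\subsection{Background}
We use Gaussian concentration for strongly log-concave measures (\cite{Led}; see also Lemmas 3.2 and 3.3 in the arXiv version of \cite{AKST24}). If $\mu$ has density proportional to $e^{-U(x)-\lambda\|x\|^2/2}$ on a convex body, with $U$ convex, then every $G$-Lipschitz $g$ satisfies
\[
\mu\big(|g-\mu(g)|\ge s\big)\le2e^{-\lambda s^2/(2G^2)} .
\]
In Algorithm \ref{alg:main}, $\lambda=8H/D^2$. Put $d_t=|g_t-\bar g_t|/b$. If $b=1$ then $d_t=0$. Otherwise $\mu(d_t>s)\le2e^{-4\ell(s+1/2)^2}\le2e^{-\ell-4s}$ for $s\ge0$. In both cases
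\begin{equation}\label{eq:clip}
\mu(d_t)\le\mu(e^{d_t}-1)=\int_0^\infty e^s\mu(d_t>s)\,ds\le\frac1{eT}.
\end{equation}
We also use that $e^x\le1+x+x^2$ for $|x|\le1$. It follows that
\begin{equation}\label{eq:mgf}
\theta^{-1}\log\E e^{\theta Z}\le\E Z+\theta\,\E Z^2\qquad\text{whenever }\theta>0\text{ and }\theta|Z|\le1 .
\end{equation}

\subsection{From Convex Losses to a Quadratic Game}
The algorithm is well defined. The range of $\bar g_t$ has length at most $b$, so $|v_t|\le1$. If $I$ has level $j-1$, then $w_I$ is a sum of fewer than $k_j=p_jN$ functions. Hence
\[
|\phi_t|\le\alpha N\Big(\sum_{j\ge1}\kappa_j+2\kappa_0\Big)\le\alpha N\kappa_0(1/\gamma+2)\le1 .
\]
Since $\mu(\phi_t)=0$, the measure $(1-\phi_t)\mu$ is a probability measure, and $x_t\in\K$.

If the game stops inside an epoch, complete that epoch with $v_t=0$. For an epoch $E$ define
\[
\Gamma_E=\alpha\|v(E)\|^2-\sum_{t\in E}\ip{\phi_t}{v_t}.
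\]

\begin{lemma}\label{lem:quad}
On every run of at most $T$ rounds, the regret is at most $9bH/\alpha+b\sum_E\Gamma_E$.
\end{lemma}
\begin{proof}
Fix an epoch, and let $t$ range over the $N'\le N$ rounds actually played in it. By Jensen's inequality and \eqref{eq:clip},
\begin{equation}\label{eq:jensen}
g_t(x_t)\le\mu\big((1-\phi_t)g_t\big)\le\mu(\bar g_t)-b\ip{\phi_t}{v_t}+2b/T .
\end{equation}
Let $X=-\beta\sum_t(g_t-\mu(\bar g_t))$. Then $X\le-\alpha v(E)+\alpha\sum_td_t$. As $\alpha N\le1$, we have $|\alpha v(E)|\le1$, and convexity gives $e^{\alpha\sum_td_t}-1\le\alpha\sum_t(e^{d_t}-1)$. Using $\mu(v(E))=0$ and \eqref{eq:clip},
\[
\mu(e^X)\le\mu\big(e^{-\alpha v(E)}\big)+e\alpha\sum_t\mu(e^{d_t}-1)\le1+\alpha^2\|v(E)\|^2+\alpha N'/T .
\]
Take logarithms, divide by $\beta=\alpha/b$, and combine with \eqref{eq:jensen}:
\[
\sum_tg_t(x_t)\le-\frac1\beta\log\mu\big(e^{-\beta\sum_tg_t}\big)+b\,\Gamma_E+3bN'/T .
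\]
Over the epochs, the logarithmic terms telescope to $-\beta^{-1}\log\pi(e^{-\beta F})$, where $F$ is now the total loss.

Fix $u\in\K$. The set $(1-1/T)u+\K/T$ has $\pi$-measure at least $e^{-4H}T^{-n}\ge e^{-5H}$. On this set, convexity gives $F\le F(u)+\min\{1,GD\}\le F(u)+b\sqrt n$. The telescoped sum is therefore at most $F(u)+b\sqrt n+5bH/\alpha$. Finally, $b\sqrt n+3b\le4bH/\alpha$.
\end{proof}

\subsection{The Exponential Moment of an Epoch}
\begin{lemma}\label{lem:epoch}
Let $a\ge1$, $k\ge192a/\gamma^2$ and $\theta=3/(16k)$. Let $S_E$ be the number of changes of $\phi_t$ within an epoch $E$. Then
\[
\theta^{-1}\log\E\exp\big(\theta(\Gamma_E+aS_E)\big)\le19Ja .
\]
\end{lemma}
\begin{proof}
Put $h=\gamma k/3$. The parameters satisfy
\begin{equation}\label{eq:par}
\frac{\alpha\kappa_jr_j^2}{p_j}=\alpha\kappa_0Nk=h,\qquad\theta h=\frac\gamma{16},\qquad a\le\frac{\gamma h}{64},\qquad 8\theta a\le1 .
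\end{equation}
Write $\psi(Z)=\theta^{-1}\log\E e^{\theta Z}$. Let $V_j$ be the sum of $\|v(I)\|^2$ over the blocks of level $j$, so that $V_J=\|v(E)\|^2$.

We attach a random variable to each draw of Algorithm \ref{alg:tilt}. For a block $I$ of level $j-1$, let
\[
Z_I=\xi_I\Big(2a-\frac{\alpha\kappa_j}{p_j}\ip{w_I}{v(I)}\Big).
\]
For a block $I$ of level $0$, list its functions as $u_1,\dots,u_k$, put $s_i=u_i+\dots+u_k$ and $s_{k+1}=0$, and let
\[
Z'_I=\one\{\iota\le k\}\Big(2a-\alpha\kappa_0N\Big(1+\frac\iota k\Big)\ip{u_\iota}{s_{\iota+1}}\Big).
\]
A draw with $\xi_I=1$ or $\iota\le k$ adds one fixed function to $\phi_t$ during one interval of time, so it causes at most two changes. Other draws add nothing. Thus
\[
aS_E-\sum_{t\in E}\ip{\phi_t}{v_t}\le\sum Z_I+\sum Z'_I .
\]
The variables on the right are independent, so it suffices to add up their values of $\psi$.

\emph{The variables $Z'_I$.} Let $U=\frac1k\sum_{i=1}^k\|s_i\|^2$. Since $2\ip{u_i}{s_{i+1}}=\|s_i\|^2-\|s_{i+1}\|^2-\|u_i\|^2$, summation by parts gives
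\[
\sum_{i=1}^k\Big(1+\frac ik\Big)\ip{u_i}{s_{i+1}}\ge\frac12\|v(I)\|^2+\frac U2-k .
\]
Moreover, $\Pr(\iota\le k)=p_0$ and $|\ip{u_i}{s_{i+1}}|\le\|s_{i+1}\|\le k$. By \eqref{eq:par}, $|Z'_I|\le3h$ and
\[
\E (Z'_I)^2\le8a^2p_0+8\alpha^2\kappa_0^2NkU=8a^2p_0+8\alpha\kappa_0hU .
\]
Apply \eqref{eq:mgf}. As $8\theta h\le1/2$, the terms containing $U$ have a nonpositive sum, and
\[
\psi(Z'_I)\le3ap_0-\tfrac12\alpha\kappa_0\|v(I)\|^2+\alpha\kappa_0k .
\]
There are $1/p_0$ blocks of level $0$, and $\alpha\kappa_0N\le a$. Hence
\begin{equation}\label{eq:lev0}
\sum_I\psi(Z'_I)\le4a-\tfrac12\alpha\kappa_0V_0 .
\end{equation}

\emph{The variables $Z_I$.} Let $I$ have level $j-1$, with $j<J$. Its parent did not close before $I$, so $\|w_I\|\le r_j$. By induction on the level, $\|v(I)\|\le r_0+\dots+r_{j-1}\le r_j$. By \eqref{eq:par}, $|Z_I|\le2h$ and
\[
\E Z_I^2\le8a^2p_j+2\alpha\kappa_jh\|v(I)\|^2 .
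\]
Now \eqref{eq:mgf} gives
\begin{equation}\label{eq:one}
\psi(Z_I)\le3ap_j-\alpha\kappa_j\ip{w_I}{v(I)}+\frac\gamma8\alpha\kappa_j\|v(I)\|^2 .
\end{equation}
For $j=J$ we have $p_J=1$, so $Z_I$ is deterministic and \eqref{eq:one} holds as well.

We sum \eqref{eq:one} over the blocks of level $j-1$. Expanding the squared norm of the sum over each parent gives
\[
\sum_I\ip{w_I}{v(I)}=\tfrac12(V_j-V_{j-1}).
\]
Every block but the last has length at least $k_{j-1}$ or satisfies $\|v(I)\|\ge r_{j-1}$. So $p_j$ times the number of blocks is at most
\[
p_j\Big(1+\frac N{k_{j-1}}+\frac{V_{j-1}}{r_{j-1}^2}\Big)\le5+\frac{8\alpha\kappa_j}hV_{j-1}.
\]
Since $24a/h\le3\gamma/8$ and $(1+\gamma)\kappa_j=\kappa_{j-1}$, we obtain
\[
\sum_I\psi(Z_I)\le15a-\frac{\alpha\kappa_j}2(V_j-V_{j-1})+\frac\gamma2\alpha\kappa_jV_{j-1}=15a-\frac\alpha2\big(\kappa_jV_j-\kappa_{j-1}V_{j-1}\big).
\]
These bounds telescope over $j$. Together with \eqref{eq:lev0} and $\kappa_J=2$, they add up to $(15J+4)a-\alpha\|v(E)\|^2$, which proves the lemma.
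\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Use Lemma \ref{lem:epoch} with $a=c/b$. Different epochs use independent draws, and $S\le\sum_E(S_E+1)$. By Lemma \ref{lem:quad} and Markov's inequality, with probability at least $1-\delta^y$,
\[
R_T+cS\le\frac{9bH}\alpha+20Jc\Big\lceil\frac TN\Big\rceil+6bkLy .
\]
Both lemmas apply equally to a game that is stopped early. We have $1/\alpha=6(4q)^Jk/\gamma$, so the choice of $J$ gives $6bkL\le bH/\alpha$. The right-hand side is therefore at most $y$ times
\[
\frac{60\,bH(4q)^Jk}\gamma+\frac{20JcT}{4^Jk}+20Jc\ \le\ C\left[\Big(\frac{q^J}\gamma+J\Big)\sqrt{bcTH}+\frac{(4q)^JcH}{\gamma^3}\right],
\]
where we substituted the value of $k$.

By minimality of $J$, we have $(4q)^J\le8(1+\gamma L/H)$ and $J\le1+\log(1+L/H)$. Both $q^J$ and $\gamma J$ are at most $e^{\gamma J}\le e(1+L/H)^\gamma$. This gives the stated $\Lambda$. For $\gamma=1/\chi$, use $(1+L/H)^{1/\chi}\le e$ and $\chi H\le H+L$.\qed

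\subsection{Reductions to Memory and to a Hard Cap}
\begin{proof}[Proof of Corollary \ref{cor:mem}]
Take $c=m$, use \eqref{eq:red}, and note that $bH=\min\{n,GD\sqrt n\}\ell$. The first bound is the case $\gamma=1/\chi$.

For the second, take $\gamma=1/\ell$ and tune for failure probability $e^{-L_0}$, where $L_0=\ell^{-1}\sqrt{bTH/m}+\ell H$. Then $(1+L_0/H)^\gamma\le(1+\sqrt T+\ell)^{1/\ell}\le C$, so $\Lambda\le Cm\ell^2L_0$. The choice $y=\max\{1,L/L_0\}$ gives the bound $Cm\ell^2(L_0+L)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cap}]
Let $c_i=4^ic$ and $\Lambda_i=C_1[\chi\sqrt{bc_iTH}+\chi^2c_i(H+L)]$. Since $2\log T\le2H$, there is an absolute $C_1\ge1$ for which $\Lambda_i$ dominates the last bound of Theorem \ref{thm:main} at cost $c_i$ and failure probability $\delta/T^2$. Note that $\Lambda_{i+1}\le4\Lambda_i$.

Phase $i=0,1,\dots$ runs a fresh copy of Algorithm \ref{alg:main} with that tuning. The phase ends with the round in which its number of switches reaches $\lceil5\Lambda_i/c_i\rceil$. The first phase with $c_i\ge bT$ is an exception: it plays one fixed point to the end, and has regret at most $b\sqrt nT\le\Lambda_i$. At most $\ell$ phases precede it. Summing $5\Lambda_i/c_i+2$ over those phases gives the bound on $S$.

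Given its starting time, a phase faces a fixed loss sequence. Take a union bound over at most $T$ phases and $T$ possible lengths. With probability at least $1-\delta$, every phase $i$ has regret at most $\Lambda_i$ minus $c_i$ times its number of switches. A completed phase $i$ then has regret at most $-4\Lambda_i\le-\Lambda_{i+1}$. The total regret is at most the sum of the regrets of the phases, and hence at most $\Lambda_0$.
\end{proof}

\section{Complete Analysis for Section \ref{sec:low}}\label{app:low}
All our hard instances have the form
\[
f_t(x_{t-m},\dots,x_t)=g_t(x_t)+\tfrac12\one\{x_{t-m},\dots,x_t\text{ are not all equal}\},
\]
where $g_t$ is convex, $\frac12$-Lipschitz and takes values in $[0,\frac12]$. The losses are drawn from a distribution that does not depend on the player. By averaging over her seed, it suffices to bound the failure probability of every deterministic player from below.

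\subsection{The Term Depending on the Dimension}
This step is a direct sum, as in \cite{BPS}, of the usual construction with repeated random signs \cite{GVW,AT}.

\begin{lemma}\label{lem:dim}
If $\delta<1/32$ and $m\le T$, then $R^*(\delta)\ge C^{-1}\min\{n^{1/4}\sqrt{mT},\,m^{1/3}T^{2/3}\}\ge m/C$.
\end{lemma}
\begin{proof}
Let $d=\lfloor\min\{\sqrt n,(T/m)^{1/3}\}\rfloor$ and $N_0=\lfloor T/(md^3)\rfloor\ge1$. Use $d^2$ phases, each made of $N_0$ intervals of $md$ rounds, and set $g_t=0$ afterwards. On an interval of phase $p$, draw a uniform sign $\sigma$ and let $g_t(x)=\frac14|x(p)-\sigma/d|$.

Let $\hat x$ be $d\cdot x(p)$ clipped to $[-1,1]$. Then $g_t(x)\ge(1-\sigma\hat x)/(4d)$. Suppose that the player first changes her decision inside an interval when $r\le md$ of its rounds remain. Over those rounds she lowers this bound by at most $r/(2d)$. She pays at least $\frac12\min\{m,r\}\ge r/(2d)$ in penalties. So her loss on the interval is at least $\frac m4(1-\sigma\hat x)$, with $\hat x$ taken from its first round.

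Let $Y_p$ be the sum of the signs in phase $p$. Compare with the point of $\K$ whose first $d^2$ coordinates are $\mathrm{sign}(Y_p)/d$. This gives $R_{T,m}\ge\frac m4X$, where $X=\sum_p|Y_p|-\sum\sigma\hat x$. The last sum is a martingale with $d^2N_0$ increments bounded by $1$. Hence $\E X\ge d^2\sqrt{N_0/2}$ by Khintchine's inequality, and $\E X^2\le4d^4N_0$. By the Cauchy--Schwarz inequality,
\[
\Pr(X\ge\E X/2)\ge\frac{(\E X)^2}{4\,\E X^2}\ge\frac1{32}.
\]
Finally, $md^2\sqrt{N_0}\ge\sqrt{dmT/2}$.
\end{proof}

\subsection{The Term Depending on the Confidence}
Cut time into $T'=\lfloor T/m\rfloor$ segments of $m$ rounds. On segment $i$ let $g_t(x)=(1+z_ix(1))/8$, where $z_i\in[-1,1]$. On leftover rounds let $g_t=0$. Let $y_i$ be the first coordinate of the first decision in segment $i$; it is a function of $z_1,\dots,z_{i-1}$. Put $Y_i=z_1+\dots+z_i$.

In a penalized round, one half of the penalty covers any gain from having moved within the segment. If $y_{i+1}\ne y_i$, then at least $m$ rounds of segments $i$ and $i+1$ are penalized. Each round is counted in this way for at most two indices $i$. Therefore
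\begin{equation}\label{eq:W}
R_{T,m}\ge\frac m8W,\qquad W=\sum_{i\le T'}z_iy_i+|Y_{T'}|+\#\{i<T':y_{i+1}\ne y_i\}.
\end{equation}

\begin{lemma}\label{lem:tail}
Let $\rho\ge256$ and $0<\varepsilon\le1/2$. In each case below there is a distribution of $(z_i)$ for which the conclusion holds against every deterministic player.
\begin{enumerate}
\item[(a)] If $C\rho^{3/2}\le T'$, then $\Pr(W\ge3\rho/8)\ge e^{-C\rho\log\rho}$.
\item[(b)] If $C_\varepsilon\rho\le (T')^{2/3-\varepsilon}$, then $\Pr(W\ge3\rho/8)\ge e^{-C_\varepsilon\rho}$.
\end{enumerate}
Here $C_\varepsilon$ depends only on $\varepsilon$.
\end{lemma}
\begin{proof}
Consider the potential
\[
\Phi_i=\sum_{i'\le i}\big(z_{i'}y_{i'}+\one\{y_{i'+1}\ne y_{i'}\}\big)+\frac{Y_i^2}{2\rho}.
\]
We divide the steps into stages. For a stage that begins after step $i$, the quantity $u=y_{i+1}+Y_i/\rho$ is already determined. Suppose that the player holds her position during the stage, while $Y$ moves by $\Delta$. Then $\Phi$ increases by
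\begin{equation}\label{eq:prog}
u\Delta+\frac{\Delta^2}{2\rho}+\one\{\text{she changes position right after the stage}\}.
\end{equation}
Call a stage \emph{successful} if it has at most $B$ steps, $|\Delta|\le\rho/2$, and $\Phi$ increases by at least $\eta$. Suppose that every stage beginning with $|Y_i|<\rho$ is successful with conditional probability at least $p$. Let $s=\lceil\rho/\eta\rceil$, and assume that $sB<T'$.

Stop after $s$ stages, or at the end of the first stage with $|Y|\ge\rho$. With probability at least $p^s$, all stages until then are successful. Suppose that they are, and that all later $z_i$ are replaced by zero. Then $W\ge\Phi+|Y|-Y^2/(2\rho)$, evaluated at the stopping time. If $|Y|<\rho$, then $W\ge\Phi\ge\rho$. Otherwise $\Phi\ge0$ and $\rho\le|Y|\le3\rho/2$, so $W\ge3\rho/8$.

The adversary does not know the stopping time. It sets the sequence to zero after an independent uniform index in $\{1,\dots,sB\}$. This gives
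\begin{equation}\label{eq:stage}
\Pr(W\ge3\rho/8)\ge\frac{p^s}{sB}.
\end{equation}
It remains to construct the sequences and the stages. We take $\mathrm{sign}(0)=1$.

\emph{(a)} Let $B=\lceil\sqrt\rho\rceil$. Concatenate independent constant runs, each with a uniform value in $\{\pm1\}$ and a uniform length in $\{1,\dots,B\}$. A stage is a run. With probability $p=1/(2B)$, the run has the sign of $u$ and ends exactly when the player would first change position, or after $B$ steps if she would not change by then. By \eqref{eq:prog}, it is then successful with $\eta=1/2$. Now apply \eqref{eq:stage}.

\emph{(b)} We superpose random walks at different time scales. (A different multiscale walk underlies the bandit lower bound of \cite{DDKP}.) Fix an integer $M\ge2^{12}$ and independent uniform signs $\sigma_{j,l}$, and let
\[
z_i=\frac1{32}\sum_{j\ge0}4^{-j}\sigma_{j,\lceil i/M^j\rceil},\qquad A_j=\frac1{32}\Big(\frac M4\Big)^j .
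\]
A sign of scale $j$ lasts $M^j$ steps and contributes $\pm A_j$ to $Y$. At the start of a stage, condition on all signs that have been used so far. Since $|u|\le2$, there is a largest $j\ge0$ with
\[
16|u|A_j\le1\qquad\text{and}\qquad A_j\le\sqrt\rho .
\]
The stage ends when the player first changes position, or after $5M^j$ steps. By symmetry assume $u\ge0$. Consider the movement of $Y$ over the whole window of $5M^j$ steps.
\begin{itemize}
\item Five fresh signs of scale $j$ begin in the window. With probability $1/32$ they are all positive. Scale $j$ then contributes at least $3A_j$ by the end. Its contribution never exceeds $5A_j$ in absolute value.
\item The scales above $j$ together contribute at most $\frac53A_j$ in absolute value at all times.
\item A scale $j'<j$ contributes part of one old sign, followed by an interpolated simple random walk of at most $5M^{j-j'}$ steps. By Doob's inequality, its largest absolute contribution has expectation at most
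\[
A_{j'}\big(1+2\sqrt{5M^{j-j'}}\big)\le6A_j\big(4/\sqrt M\big)^{j-j'}.
\]
These bounds sum to at most $A_j/2$. So with probability at least $1/2$, independently of scale $j$, the lower scales contribute at most $A_j$ in absolute value at all times.
\end{itemize}
With probability at least $p=1/64$, therefore, the displacement stays within $8A_j\le\rho/2$ throughout the window and is at least $A_j/3$ at its end.

On this event, a stage that ends with a change of position raises $\Phi$ by at least $1-8|u|A_j\ge1/2$. Any other stage raises it by at least $|u|A_j/3+A_j^2/(18\rho)$. By maximality of $j$, either $|u|A_j\ge1/(4M)$ or $A_j^2\ge16\rho/M^2$. The stage is thus successful with
\[
\eta=\frac1{2M^2},\qquad B=\big\lceil5(32\sqrt\rho)^{\log M/\log(M/4)}\big\rceil .
\]
Choose $M=M(\varepsilon)$ so that $1+\frac{\log M}{2\log(M/4)}\le(2/3-\varepsilon)^{-1}$. For $C_\varepsilon$ large enough we have $sB<T'$, and \eqref{eq:stage} proves the claim.
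\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
\emph{Lower bounds.} Apply \eqref{eq:W} and Lemma \ref{lem:tail}(a), with $\rho$ a small constant multiple of $\min\{L/\log L,(T/m)^{2/3}\}$. The probability in the lemma then exceeds $\delta$, so $R^*(\delta)\ge3m\rho/64$. If this $\rho$ is below $256$, Lemma \ref{lem:dim} already gives $R^*(\delta)\ge m\rho/C$. Taking the larger of this bound and that of Lemma \ref{lem:dim} proves the lower bound in (i). For (ii), argue in the same way with Lemma \ref{lem:tail}(b) and $\rho=L/(2C_\varepsilon)$.

\emph{Upper bounds.} Online gradient descent on batches of $B$ rounds is deterministic, and has $R_T\le C\sqrt{TB}$ and $S\le T/B$. By \eqref{eq:red}, the choice $B=\lceil m^{2/3}T^{1/3}\rceil$ gives $R_{T,m}\le Cm^{1/3}T^{2/3}$.

Here $b=n^{-1/2}$, so $\sqrt{bmTH}=n^{1/4}\sqrt{mT\ell}$. Corollary \ref{cor:mem} gives the other bound in (i), apart from a term $\chi^2mH$. We remove this term as follows.
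\begin{itemize}
\item If $L\ge H$, it is at most $\chi^2mL$.
\item If $L<H$ and $mH\le bT$, then $\chi\le2$ and $mH\le\sqrt{bmTH}$.
\item If $mH>bT$, batching suffices, because $m^{1/3}T^{2/3}\le(bmTH\cdot bT)^{1/3}\le\sqrt{bmTH}$.
\end{itemize}

The hypotheses of (ii) force $\sqrt n\,\ell\le(T/m)^{1/3}$. Hence
\[
H\le(\sqrt n\,\ell)^2\le\sqrt{bTH/m}\le L^{1/(1+2\varepsilon)}\le L^{1-\varepsilon}.
\]
Theorem \ref{thm:main} with $c=m$ and $\gamma=\varepsilon$ now gives $\Lambda\le C\varepsilon^{-3}mL$.\qed

\end{document}
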